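# Sweeping Processes for Modeling the Multiplier of Nonsmooth ADMM: A Continuous Limit Theory for Smooth-Plus-Polyhedral Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

As the penalty $\rho$ grows, the primal iterates of the alternating direction method of multipliers (ADMM) approach a differential inclusion, and the scaled dual variable vanishes. The Lagrange multiplier, which is $\rho$ times that variable, survives, and in general the inclusion does not determine it. We ask which multiplier the algorithm selects. We consider convex objectives made of a smooth term and polyhedral terms, and generalized, linearized and gradient-based ADMM without momentum. We prove that the total variation of the multiplier is bounded uniformly for large $\rho$. Away from the corners of the primal trajectory, every limit obeys Moreau's sweeping process, the law of stress in an elastoplastic structure. If there are no corners and the start is well prepared, the multiplier converges uniformly for all time, and the sweeping process identifies the limit of the dual solutions that ADMM returns. At a simple corner we determine the jump of the multiplier up to one scalar phase. Examples show that this phase cannot be removed and that the sweeping law can fail without polyhedrality.

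## 1. Introduction

Consider the convex problem
$$\min_{x\in\mathbb R^d}\ F(x)=f(x)+g(Ax),\qquad A\in\mathbb R^{m\times d},\tag{1}$$
where $f=f_0+f_1$ and $f_0$ is smooth. We study the iteration
$$x_{k+1}=\arg\min_x\Big\{f_1(x)+\tilde f_k(x)+\tfrac\rho2\|Ax-z_k+u_k\|^2+\tfrac\rho2\|x-x_k\|_Q^2\Big\},\tag{2a}$$
$$z_{k+1}=\arg\min_z\Big\{g(z)+\tfrac\rho2\|\alpha Ax_{k+1}+(1-\alpha)z_k-z+u_k\|^2\Big\},\tag{2b}$$
$$u_{k+1}=u_k+\alpha Ax_{k+1}+(1-\alpha)z_k-z_{k+1}.\tag{2c}$$
Here $\tilde f_k$ is either $f_0$ (the *implicit* case) or its linearization at $x_k$ (the *explicit* case). Generalized ADMM (G-ADMM) is implicit with $Q=0$. Linearized ADMM is implicit with $Q=cI-A^\top A$. Gradient-based ADMM is explicit with the same $Q$ and $f_1=0$.

On the time scale $t=k/\rho$, Yuan et al. (2019) derive for these methods the limit
$$0\in M\dot X(t)+\partial F(X(t)),\qquad M=\alpha^{-1}A^\top A+Q.\tag{3}$$
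Their derivation uses $u_k\to0$, and in a footnote they caution that $u_k$ keeps evolving at an infinitesimal scale. That motion matters, because
$$\lambda_k=\rho u_k$$
is the Lagrange multiplier, and its limit as $k\to\infty$ is the dual solution reported to the user. The inclusion (3) only suggests that the multiplier lies in
$$\Lambda(t)=\big\{\mu\in\partial g(AX(t)):\ -M\dot X(t+)-A^\top\mu\in\partial f(X(t))\big\}.\tag{4}$$
This set can have positive dimension, for instance with redundant constraints or with total variation on a graph with cycles. We therefore ask:

*Which point of $\Lambda(t)$ does ADMM select, and does that point have an evolution law of its own?*

For smooth-plus-polyhedral problems, we show that between corners of $X$ the multiplier stays still until the moving set $\Lambda(t)$ pushes it. It therefore remembers the path taken by the primal variable. Our contributions are as follows.

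- The total variation of $(\lambda_k)$ over the whole run is bounded uniformly for large $\rho$ (Theorem 3).
- Every limit of the multiplier solves $-d\lambda\in N_{\Lambda(t)}(\lambda)$ away from corners (Theorem 5). With no corners and a well-prepared start, the limit is unique and convergence is uniform for all time (Corollary 6).
- At a simple corner, the jump is the outcome of a unit-penalty ADMM run with one free phase (Theorem 9). This phase can prevent convergence as $\rho\to\infty$, even for a linear program in one variable (Example 10).

### 1.1. Related Work

Lions and Mercier (1979) studied Douglas–Rachford splitting as a time discretization of a monotone evolution equation, and Eckstein and Bertsekas (1992) derived G-ADMM from that splitting. Continuous limits of ADMM were obtained by França et al. (2018a) for smooth problems, and by França et al. (2018b) and Yuan et al. (2019) for nonsmooth ones. These limits contain no equation for the multiplier. França et al. (2018b) note that the dual variable might appear in higher-order corrections. To our knowledge, its selection law has not been identified before.

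For two subspaces, the Douglas–Rachford limit is a projection of the starting point (Bauschke et al., 2014). Kang and Yang (2026) model the local drift of ADMM near nonunique solutions of semidefinite programs at a fixed penalty. That drift comes from curvature, as does the one in our Example 11. The monotonicity of successive differences that we use is due, for standard ADMM, to He and Yuan (2015).

The sweeping process and its use in plasticity are due to Moreau (1974, 1977). Gudoshnikov and Makarenkov (2017) give the formulation for spring networks. Products drawn from a finite family of paracontracting matrices are known to have orbits of bounded length (Vladimirov et al., 2000; see Güntürk and Thao, 2019, for relaxed projections). Lemma 12 adapts that idea to convex combinations with forcing.

**Notation.** We write $h=1/\rho$ and $\|x\|_Q^2=x^\top Qx$, and $N_S$ is the normal cone of a convex set $S$. Constants $C$ may depend on the problem, on $\alpha$ and $Q$, and on the bounds on the initial data. They do not depend on $\rho$ or $k$.

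## 2. Continuous Limit of the Multiplier

### 2.1. Main Results

**Assumption 1.** The function $f_0:\mathbb R^d\to\mathbb R$ is convex with $L$-Lipschitz gradient, where $L>0$. The functions $f_1$ and $g$ are proper, convex and polyhedral, and may take the value $+\infty$. The function $F$ is proper and has a minimizer.

**Assumption 2.** We have $0<\alpha<2$, $Q\succeq0$ and $A^\top A+Q\succ0$. In the explicit case $Q\succ0$. The initial data satisfy $\lambda_0\in\partial g(z_0)$. For some $\bar x\in\operatorname{dom}F$, the vectors $\lambda_0$, $\rho(x_0-\bar x)$ and $\rho(z_0-A\bar x)$ are bounded as $\rho\to\infty$.

The cold start $(x_0,z_0,u_0)=(\bar x,A\bar x,0)$ meets these initial conditions after one iteration (Appendix B.1). Let $X$ be the unique solution of (3) with $X(0)=\bar x$. It is Lipschitz and has a right derivative everywhere (Brézis, 1973).

A *dual solution* is a vector $\lambda^*\in\partial g(Ax^*)$ with $-A^\top\lambda^*\in\partial f(x^*)$ for some minimizer $x^*$.

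**Theorem 3.** *Under Assumptions 1 and 2 there are constants $C$ and $\rho_0$ such that, for $\rho\ge\rho_0$ and $k\ge0$,*
$$\sum_{j\ge k}\|\lambda_{j+1}-\lambda_j\|\le\frac{C}{\sqrt{1+k/\rho}}.\tag{5}$$
*The limit $\lambda_\infty^\rho=\lim_k\lambda_k$ is a dual solution. Moreover, for $k\ge1$,*
$$|f(x_k)+g(z_k)-\min F|+\rho\|Ax_k-z_k\|\le\frac{C}{1+k/\rho}.\tag{6}$$

Estimate (6) transfers the $O(1/t)$ rate of (3) to the last iterate, with no strong convexity or growth condition. The constants depend on the polyhedral geometry. Over general convex problems, the worst-case KKT residual of ADMM is no better than order $k^{-1/2}$ (Chen et al., 2026).

**Definition 4.** A *corner* is a time $t>0$ at which $X$ is not differentiable. Let $\lambda$ be right-continuous and of bounded variation, with Stieltjes measure $d\lambda$. We say that $\lambda$ is *swept by $\Lambda$* on a Borel set $I$ if it is continuous at every $t\in I$, satisfies $\lambda(t)\in\Lambda(t)$ there, and
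$$-\frac{d\lambda}{|d\lambda|}(t)\in N_{\Lambda(t)}(\lambda(t))\qquad\text{for }|d\lambda|\text{-almost every }t\in I.\tag{7}$$

**Theorem 5.** *Under Assumptions 1 and 2, $X$ has one-sided derivatives of bounded variation, so it has at most countably many corners. Every sequence $\rho\to\infty$ has a subsequence along which the following hold for some right-continuous $\lambda$ of bounded variation on $[0,\infty)$.*

*(i) $\lambda_{\lfloor\rho t\rfloor}\to\lambda(t)$ at every $t>0$ that is not a corner, and $\lambda^\rho_\infty\to\lambda(\infty)$.*

*(ii) $\lambda(t)\in\Lambda(t)$ for all $t\ge0$, and $\lambda$ is swept by $\Lambda$ on the set of positive times that are not corners.*

*On an interval without interior corners, these properties determine $\lambda$ in the interior from its value at the left endpoint.*

No strict complementarity is assumed, and the active sets may change infinitely often.

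Call the start *well prepared* if $z_0=A\bar x$, the vector $\lambda_0\in\Lambda(0)$ is independent of $\rho$, and
$$\rho\,Q(x_0-\bar x)=\tfrac{1-\alpha}{\alpha}\,Q\dot X(0+).$$
The last condition holds with $x_0=\bar x$ when $Q=0$ or $\alpha=1$.

**Corollary 6.** *Suppose in addition that the start is well prepared and $X$ has no corners. Then exactly one function $\lambda$ with $\lambda(0)=\lambda_0$ is swept by $\Lambda$ on $[0,\infty)$, and*
$$\sup_{t\ge0}\|\lambda_{\lfloor\rho t\rfloor}-\lambda(t)\|\to0,\qquad\lambda^\rho_\infty\to\lambda(\infty)\qquad(\rho\to\infty).$$

For G-ADMM, changing $\alpha$ only rescales time in (3). Since (7) is invariant under this rescaling, the dual solution selected in Corollary 6 is then independent of $\alpha$.

### 2.2. Mechanical Interpretation

Take $f_1=0$ and let $g$ be a weighted $\ell_1$ norm. Regard $A^\top$ as the equilibrium matrix of a truss, the entries of $\lambda$ as stresses in its bars, and the weights as yield limits. The elements of $\Lambda(t)$ balance the load $-M\dot X-\nabla f_0(X)$, with each bar where $AX\ne0$ held at its yield limit. Equation (7) is then Moreau's law of elastic–perfectly-plastic response. In particular, loading and unloading can leave a residual stress.

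**Example 7 (Hysteresis).** Let
$$f(x)=\tfrac12x^\top\begin{pmatrix}2&-1&1\\-1&1&0\\1&0&2\end{pmatrix}x,\qquad Ax=(x^{(1)},x^{(1)},x^{(2)},x^{(3)}),\qquad g(z)=|z^{(1)}|+3|z^{(2)}|.$$
The matrix is positive definite. Run G-ADMM from $\bar x=(0,\theta,\theta)$, $z_0=A\bar x$ and $\lambda_0=0$, where $0\le\theta\le16$. Put $\ell(t)=\theta(e^{-\alpha t}-e^{-2\alpha t})$, whose maximum is $\theta/4$. Then $X(t)=(0,\theta e^{-\alpha t},\theta e^{-2\alpha t})$, and
$$\Lambda(t)=\{(\mu_1,\mu_2,0,0):\ |\mu_1|\le1,\ |\mu_2|\le3,\ \mu_1+\mu_2=\ell(t)\}.$$
Corollary 6 applies, with
$$\lambda=(\ell/2-\psi,\ \ell/2+\psi,\ 0,\ 0),\qquad \psi(t)=\max_{r\le t}\,(\ell(r)/2-1)_+.$$
Indeed, this path lies in $\Lambda(t)$, and $\psi$ increases only while $\lambda^{(1)}=1$, which gives (7). Hence
$$\lambda^\rho_\infty\to(\theta/8-1)_+\,(-1,1,0,0).$$
The initial multiplier $0$ is already a dual solution. For $\theta>8$, ADMM returns a different one, which records the peak load along the trajectory.

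## 3. Corners of the Trajectory

For $t\ge0$, the *tangent problem* at $t$ is (1) with $f$ and $g$ replaced by the directional derivatives $\hat f=f'(X(t);\cdot)$ and $\hat g=g'(AX(t);\cdot)$.

**Definition 8.** A corner $t$ is *simple* if $-M\dot X(t-)$ lies in the relative interior of a facet of the polyhedron $\partial F(X(t))$. A facet here has codimension one within that polyhedron.

This describes a trajectory that meets a single new kink of $F$. The sets $\Lambda$ before and after the corner may have any dimension.

**Theorem 9.** *Let $\lambda$ be a limit from Theorem 5, let $t$ be a simple corner, and put $v=\dot X(t-)$. For $\phi\in[0,1)$, run (2) with $\rho=1$ on the tangent problem at $t$, starting from*
$$(x_0,z_0,u_0)=\big(-(\phi+1)v,\ -(\phi+\alpha^{-1})Av,\ \lambda(t-)\big).\tag{8}$$
*The multipliers of this run converge to a vector $\mathcal J(\phi)$, and $\lambda(t)=\mathcal J(\phi)$ for some $\phi\in[0,1)$.*

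The phase $\phi$ measures where the kink falls between two iterates. In Moreau's theory, a jump of the moving set is resolved by projecting onto the new set. The next example shows that ADMM follows neither this rule nor any other rule that ignores the phase.

**Example 10 (The phase is necessary).** Let $d=1$, $f=0$, $A=(1,2)^\top$ and $g(z)=|z^{(1)}|+7|z^{(2)}|$. Run standard ADMM ($\alpha=1$, $Q=0$) from the well-prepared start $\bar x=1$, $\lambda_0=(1,7)$. Then $X(t)=(1-3t)_+$, which has one simple corner.

Put $\omega_k=\rho z_k+\lambda_k$. The multiplier $\lambda_k$ is the projection of $\omega_k$ onto $[-1,1]\times[-7,7]$, and
$$\omega_{k+1}=\lambda_k+\tfrac15AA^\top(\omega_k-2\lambda_k),\qquad\omega_0=(1,7)+\rho(1,2).$$
For real $n\ge0$, one step maps $(1,7)+n(1,2)$ to $(1,7)+(n-3)(1,2)$. If $\rho\in3\mathbb N$, the orbit therefore ends with
$$(1,7)\to(-2,1)\to(-1.4,0.2)\to(-0.96,0.28)\to(-0.88,0.44).$$
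If $\rho\in3\mathbb N+\frac12$, it ends with
$$(1.5,8)\to(-1.5,2)\to(-1.7,0.6)\to(-1.18,0.24)\to(-0.932,0.376)\to(-0.896,0.448).$$
These decimals are exact, and both final points are fixed. Thus $\lambda^\rho_\infty$ has no limit as $\rho\to\infty$. Both values differ from $(-1,\frac12)$, the projection of $(1,7)$ onto $\Lambda(1/3)$.

## 4. The Role of Polyhedrality

**Example 11 (Drift caused by curvature).** Let $d=1$, $f=0$, $A=(1,0)^\top$ and
$$g(z)=\max\{(z^{(1)})^2+z^{(2)},\,0\}.$$
Run standard ADMM from $x_0=0$, $z_0=(h,-h^2)$ and $\lambda_0=0$. Assumption 2 holds with $\bar x=0$. We have $X\equiv0$ and $\Lambda\equiv\{0\}\times[0,1]$, so every swept multiplier is constant.

Define $\xi_0=1$, $\psi_0=0$, and
$$\xi_{k+1}=\xi_k-2h\psi_{k+1}\xi_{k+1},\qquad \psi_{k+1}=\psi_k+h\xi_{k+1}^2.$$
Eliminating $\xi_{k+1}$ shows that there is a unique solution with $\psi_{k+1}\ge\psi_k$. Since
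$$\xi_{k+1}(\xi_{k+1}-\xi_k)+2\psi_{k+1}(\psi_{k+1}-\psi_k)=0,$$
the quantity $\xi_k^2+2\psi_k^2$ is nonincreasing, and so $0\le\psi_k<1$. Substitution into the optimality conditions of (2) now gives
$$z_k=(h\xi_k,-h^2\xi_k^2),\qquad\lambda_k=\psi_k\,(2h\xi_k,1).$$
The recursion is the implicit Euler scheme for $\dot\xi=-2\psi\xi$, $\dot\psi=\xi^2$. Hence
$$\lambda_{\lfloor\rho t\rfloor}\to\big(0,\ \tanh(\sqrt2\,t)/\sqrt2\big),$$
which is not constant. Theorem 5 therefore does not extend to all finite convex semialgebraic $g$.

## 5. Conclusions

For smooth-plus-polyhedral problems, the large-penalty limit of ADMM consists of the primal inclusion (3) and a sweeping process driven by it. The primal limit is unique, while the dual limit can retain one phase of the discretization at each simple corner. We have not described the jumps at corners that are not simple, and our results do not cover accelerated ADMM.

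## References

- Bauschke, H. H., Bello Cruz, J. Y., Nghia, T. T. A., Phan, H. M., and Wang, X. The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle. *J. Approx. Theory*, 185, 2014.
- Brézis, H. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.
- Chen, K., Sun, D., Yuan, Y., Zhang, G., and Zhao, X. ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound. arXiv:2608.16610, 2026.
- Eckstein, J. and Bertsekas, D. P. On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Math. Program.*, 55, 1992.
- França, G., Robinson, D. P., and Vidal, R. ADMM and accelerated ADMM as continuous dynamical systems. *ICML*, 2018a.
- França, G., Robinson, D. P., and Vidal, R. A nonsmooth dynamical systems perspective on accelerated extensions of ADMM. arXiv:1808.04048, 2018b.
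- Gudoshnikov, I. and Makarenkov, O. Stabilization of the response of cyclically loaded lattice spring models with plasticity. arXiv:1708.03084, 2017.
- Güntürk, C. S. and Thao, N. T. Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements. Preprint, 2019.
- He, B. and Yuan, X. On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers. *Numer. Math.*, 130, 2015.
- Hoffman, A. J. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49, 1952.
- Kang, S. and Yang, H. Local second-order limit dynamics of the alternating direction method of multipliers for semidefinite programming. arXiv:2602.20103, 2026.
- Lions, P.-L. and Mercier, B. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 16, 1979.
- Moreau, J.-J. On unilateral constraints, friction and plasticity. In *New Variational Techniques in Mathematical Physics*, 1974.
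- Moreau, J.-J. Evolution problem associated with a moving convex set in a Hilbert space. *J. Differential Equations*, 26, 1977.
- Rockafellar, R. T. *Convex Analysis*. Princeton University Press, 1970.
- Vladimirov, A., Elsner, L., and Beyn, W.-J. Stability and paracontractivity of discrete linear inclusions. *Linear Algebra Appl.*, 312, 2000.
- Yuan, H., Zhou, Y., Li, C. J., and Sun, Q. Differential inclusions for modeling nonsmooth ADMM variants: a continuous limit theory. *ICML*, PMLR 97:7232–7241, 2019.

## A. Preliminaries of Polyhedral Functions and Matrix Products

Let $\varphi$ be proper, convex and polyhedral. Its conjugate is polyhedral, and on $\operatorname{dom}\varphi$ the map $\partial\varphi$ takes finitely many values, each a nonempty polyhedron. Under Assumption 1, $\partial F(x)=\partial f(x)+A^\top\partial g(Ax)$ (Rockafellar, 1970, Sections 19 and 23).

For each value $\Sigma$ of $\partial\varphi$, call the polyhedron $S=\{x:\Sigma\subseteq\partial\varphi(x)\}$ a *cell*. We use three facts.

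**(P1)** Monotonicity of $\partial\varphi$, applied to both pairings of two points of $S$ with two points of $\Sigma$, gives $S-S\perp\Sigma-\Sigma$. For $H\succ0$, the finitely many polyhedra $HS+h\Sigma$ cover the space. On each of them, $(H+h\partial\varphi)^{-1}$ takes values in $S$ and is affine with linear part $RH^{-1}$. Here $R$ is the $H$-orthogonal projector onto $\operatorname{span}(S-S)$, which does not depend on $h$.

**(P2)** Every $\mu$ has a neighborhood such that, for all $x$, if $\partial\varphi(x)$ meets this neighborhood then $\mu\in\partial\varphi(x)$. This holds because there are finitely many values $\Sigma$, all closed.

**(P3)** For $x'\in\operatorname{dom}\varphi$, the function $\hat\varphi=\varphi'(x';\cdot)$ is the support function of $\partial\varphi(x')$. For $x$ near $x'$ and all $r>0$, we have $\partial\varphi(x)=\partial\hat\varphi(r(x-x'))$.

We also use Hoffman's (1952) bound: the distance to a nonempty polyhedron is at most a constant times the violation of its defining inequalities.

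**Lemma 12.** *Let $\kappa>0$, and let $\mathcal T$ be a finite set of linear maps of a Euclidean space such that*
$$\|Ty\|^2+\kappa\|y-Ty\|^2\le\|y\|^2\qquad\text{for all }y\text{ and all }T\in\mathcal T.$$
*Let $\tau\mapsto T_{k,\tau}\in\mathcal T$ be piecewise constant, and suppose that $y_{k+1}=\int_0^1T_{k,\tau}y_k\,d\tau+\eta_k$ for $a\le k<b$. Put $E=\sum_{k=a}^{b-1}\|\eta_k\|$. Then, with $C$ depending only on $\mathcal T$,*
$$\sum_{k=a}^{b-1}\int_0^1\|y_k-T_{k,\tau}y_k\|\,d\tau\le C\big(\|y_a\|^2-\|y_b\|^2+2E\|y_b\|\big)^{1/2}+CE\le2C(\|y_a\|+E).$$

*Proof.* (i) Suppose first that $y_{k+1}=T_ky_k$ with $T_k\in\mathcal T$. We show by induction on $|\mathcal T|$ that the length of the orbit is at most $C\sqrt D$, where $D$ is the decrease of $\|y\|^2$. The empty family is trivial.

A nonexpansive linear map and its transpose have the same fixed vectors. Hence the orthogonal complement of the common fixed space is invariant, and we may restrict to it. There $y\mapsto\max_T\|y-Ty\|$ is a norm.

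Cut the orbit into consecutive minimal blocks that use every map, followed by a remainder that does not. Before its last step, a complete block uses a proper subfamily. By induction, each block and the remainder have length $\ell\le C_1\sqrt{D'}$, where $D'$ is the corresponding decrease of $\|y\|^2$.

If a complete block starts at $y_i$ and uses $T$ at step $j$, then
$$\|y_i-Ty_i\|\le\|y_j-Ty_j\|+2\|y_j-y_i\|\le2\ell.$$
Thus $\|y_i\|\le C_2\sqrt{D'}$, so every complete block contracts the norm by a fixed factor smaller than one. Summing a geometric series bounds the total length by $C_3\|y_a\|$. If there is a complete block, then $\|y_a\|\le C_2\sqrt D$. Otherwise the induction hypothesis applies directly.

(ii) Suppose next that all $\eta_k$ vanish. Take independent uniform variables $\tau_k$ on $[0,1]$, and set $Y_a=y_a$ and $Y_{k+1}=T_{k,\tau_k}Y_k$. Then $\mathbb EY_k=y_k$. By independence, Jensen's inequality and (i), the sum in the lemma is at most
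$$\mathbb E\sum_k\|Y_{k+1}-Y_k\|\le C\,\mathbb E\big(\|y_a\|^2-\|Y_b\|^2\big)^{1/2}\le C\big(\|y_a\|^2-\|y_b\|^2\big)^{1/2}.$$

(iii) In general, $y_k$ is the sum of the unforced orbit $y_k^0$ of $y_a$ and the unforced orbits of the $\eta_j$, started at times $j+1$. By (ii), the latter contribute at most $CE$. Also $\|y_b-y_b^0\|\le E$, so $\|y_b^0\|^2\ge\|y_b\|^2-2E\|y_b\|$. Applying (ii) to $y^0$ gives the first inequality. The second follows from $2E\|y_b\|-\|y_b\|^2\le E^2$. $\square$

## B. Proofs of the Theorems Related to the Sweeping Law

Section B.1 contains the basic estimate. Sections B.2, B.3 and B.4 prove Theorem 3, Theorem 5 and Corollary 6. Throughout, $\rho\ge1$ is sufficiently large.

### B.1. A Variation Estimate

Let $\iota=1$ in the implicit case and $\iota=0$ in the explicit case. Put
$$H=A^\top A+Q,\qquad Bv=(\alpha^{-1/2}Av,\ Q^{1/2}v).$$
Then $B^\top B=M$, and $B$ is injective. With $w_k=z_k+u_k$, define
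$$v_k=\rho(x_{k+1}-x_k),\qquad q_k=\rho(z_{k+1}-z_k),\qquad\delta_k=\lambda_{k+1}-\lambda_k,$$
$$p_k=q_k+\delta_k=\rho(w_{k+1}-w_k)=\alpha\rho(Ax_{k+1}-z_k),$$
$$y_k=(\alpha^{-1/2}p_k,\ Q^{1/2}v_k),\qquad e_k=\nabla f_0(x_{k+1+\iota})-\nabla f_0(x_{k+\iota}).$$
The optimality conditions of (2) are
$$s_{k+1}+\nabla f_0(x_{k+\iota})+A^\top\lambda_k+B^\top y_k=0,\qquad s_{k+1}\in\partial f_1(x_{k+1}),\qquad\lambda_k\in\partial g(z_k).\tag{9}$$

**Initial bound.** Choose $\bar s\in\partial f_1(\bar x)$. By (9) and Assumption 2,
$$H(x_1-\bar x)+h(s_1-\bar s)+\iota h\big(\nabla f_0(x_1)-\nabla f_0(\bar x)\big)=O(h).$$
Pairing with $x_1-\bar x$ gives $x_1-\bar x=O(h)$. Hence $v_0$, $y_0$ and $s_1$ are bounded.

The same argument applies to the cold start and gives $w_1=A\bar x+O(h)$. Since $\partial g(A\bar x)\neq\emptyset$ and the proximal map is nonexpansive, $z_1=A\bar x+O(h)$ and $\lambda_1=O(1)$, as claimed after Assumption 2.

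**Energy identity.** Suppose that $y=(\alpha^{-1/2}p,\omega)$ and $y^+=(\alpha^{-1/2}p^+,\omega^+)$ satisfy
$$p=q+\delta,\quad p^+-p=\alpha(Av^+-q),\quad\omega^+=Q^{1/2}v^+,\quad\sigma+e+A^\top\delta+B^\top(y^+-y)=0.\tag{10}$$
Pair the last equation with $v^+$ and substitute $Av^+=q+(p^+-p)/\alpha$. This gives
$$\|y\|^2-\|y^+\|^2=\tfrac{2-\alpha}{\alpha^2}\|p^+-p\|^2+\|\omega^+-\omega\|^2+2\langle q,\delta\rangle+2\langle\sigma+e,v^+\rangle.\tag{11}$$

The pair $y_k,y_{k+1}$ satisfies (10) with $\sigma=s_{k+2}-s_{k+1}$ and $e=e_k$. Monotonicity gives $\langle q_k,\delta_k\rangle\ge0$ and $\langle\sigma,v_{k+1}\rangle\ge0$. Cocoercivity of $\nabla f_0$ gives $\langle e_k,v_{k+\iota}\rangle\ge(\rho/L)\|e_k\|^2$. In the explicit case, once $\rho Q\succeq LI$, we also have
$$2\langle e_k,v_{k+1}-v_k\rangle\ge-\|v_{k+1}-v_k\|_Q^2-(\rho/L)\|e_k\|^2.$$
In both cases, therefore,
$$\|y_k\|^2-\|y_{k+1}\|^2\ge(\rho/L)\|e_k\|^2.\tag{12}$$
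In particular, $\|y_k\|$ is nonincreasing and uniformly bounded.

**Linear pieces.** Take a cell $Z$ of $g$ and a cell $S$ of $f_1$. Let $P$ be the orthogonal projector onto $\operatorname{span}(Z-Z)$, and let $R$ be the $H$-orthogonal projector onto $\operatorname{span}(S-S)$. For $y=(\alpha^{-1/2}p,\omega)$, set
$$q=Pp,\quad\delta=p-q,\quad r=A^\top(q-\delta)+Q^{1/2}\omega,\quad v^+=RH^{-1}r,\quad\sigma=r-Hv^+.$$
Define $Ty=y^+$ by the two middle equations of (10). Then (10) holds with $e=0$, and $\delta\perp\operatorname{ran}P$, $\sigma\perp\operatorname{ran}R$. By (11), these maps $T$ satisfy the hypothesis of Lemma 12 with $\kappa=\min\{1,(2-\alpha)/\alpha\}$. They form a finite family $\mathcal T$ that is independent of $\rho$.

**Lemma 13.** *There are piecewise constant maps $\tau\mapsto T_{k,\tau}\in\mathcal T$ such that $y_{k+1}=\int_0^1T_{k,\tau}y_k\,d\tau+\eta_k$ with $\|\eta_k\|\le C\|e_k\|$. The numbers*
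$$\varepsilon_k=\int_0^1\|y_k-T_{k,\tau}y_k\|\,d\tau+\|e_k\|$$
*satisfy $\varepsilon_k\le C\|y_k\|$ and*
$$\|y_{k+1}-y_k\|+\|\delta_k\|+\|s_{k+2}-s_{k+1}\|+\|y_{k+1}-Bv_{k+1}\|\le C\varepsilon_k.\tag{13}$$

*Proof.* (i) For $\tau\in[0,1]$, put $w(\tau)=w_k+\tau hp_k$, $z(\tau)=(I+h\partial g)^{-1}w(\tau)$, and
$$x(\tau)=(H+h\partial f_1)^{-1}\Big(A^\top(2z(\tau)-w(\tau))+Q(x_k+\tau hv_k)-h\nabla f_0(x_{k+\iota})-\tau he_k\Big).$$
These paths join $z_k$ to $z_{k+1}$ and $x_{k+1}$ to $x_{k+2}$. By (P1), $[0,1]$ splits into finitely many intervals. On each of them, $z(\tau)$ and $x(\tau)$ lie in fixed cells $Z$ and $S$, and
$$\rho z'=Pp_k,\qquad\rho x'=RH^{-1}\big(A^\top(2P-I)p_k+Qv_k-e_k\big).\tag{14}$$
Let $T_{k,\tau}$ be the map of this pair of cells. The path
$$y(\tau)=\rho\big(\sqrt\alpha\,(Ax(\tau)-z(\tau)),\ Q^{1/2}(x(\tau)-x_k-\tau hv_k)\big)$$
joins $y_k$ to $y_{k+1}$, and $y'=(T_{k,\tau}-I)y_k+O(\|e_k\|)$. This proves the recursion and shows that
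$$\|y(\tau)-y_k\|\le C\varepsilon_k.\tag{15}$$
The bound $\varepsilon_k\le C\|y_k\|$ follows from (12).

(ii) We now bound $\delta_k$. By (15), $\|Ax(\tau)-z(\tau)\|\le Ch$. Disjoint polyhedra are a positive distance apart, and there are finitely many pairs of cells. So for large $\rho$, every pair used in (i) satisfies $AS\cap Z\ne\emptyset$. It follows that
$$Ax(\tau)-z(\tau)\in A\operatorname{ran}R+\operatorname{ran}P.$$
Let $\Pi$ be the orthogonal projector onto the orthogonal complement of this subspace. Then (15) gives $\|\Pi p_k\|\le C\varepsilon_k$.

If $Ty=y$, then (10) gives $A^\top\delta=-\sigma$. In that case $\delta$ is orthogonal to both $A\operatorname{ran}R$ and $\operatorname{ran}P$, so $(I-P)p=\delta=\Pi p$. The linear map $y\mapsto(I-P)p-\Pi p$ thus vanishes on $\ker(I-T)$. Consequently, for all $y$,
$$\|(I-P)p\|\le\|\Pi p\|+C\|y-Ty\|.$$
By (14), $\delta_k=\int_0^1(I-P)p_k\,d\tau$, where $P$ depends on $\tau$. Hence $\|\delta_k\|\le C\varepsilon_k$.

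(iii) The last two terms in (13) are bounded using (9) and the identity $Av_{k+1}=p_k-\delta_k+(p_{k+1}-p_k)/\alpha$. $\square$

By (12) and the Cauchy–Schwarz inequality,
$$\sum_{k=a}^{b-1}\|e_k\|\le\sqrt{Lh(b-a)}\,\big(\|y_a\|^2-\|y_b\|^2\big)^{1/2}.\tag{16}$$
Together with Lemma 12 and the boundedness of $y_k$, this yields
$$\sum_{k=a}^{b-1}\varepsilon_k\le C\big(1+\sqrt{h(b-a)}\big)\|y_a\|,\tag{17}$$
$$\sum_{k=a}^{b-1}\varepsilon_k\le C\big(\|y_a\|^2-\|y_b\|^2\big)^{1/4}\qquad\text{if }h(b-a)\le1.\tag{18}$$

### B.2. Proof of Theorem 3

(i) *Boundedness.* Fix a minimizer $x^*$ and an associated dual solution $\lambda^*$, which exists by the sum rule. They give a stationary run with $w^*=Ax^*+h\lambda^*$. The difference between our run and this one satisfies (10), with $p=\rho(w_k-w^*)$ and $\omega=\rho Q^{1/2}(x_k-x^*)$. The argument for (12) shows that
$$\alpha^{-1}\|w_k-w^*\|^2+\|x_k-x^*\|_Q^2$$
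is nonincreasing. Hence $z_k$, $h\lambda_k$ and $Q^{1/2}x_k$ are uniformly bounded. For $k\ge1$ we have
$$\|Ax_k-z_k\|=h\|p_{k-1}/\alpha-q_{k-1}\|\le Ch\|y_{k-1}\|,\qquad\|v_k\|\le C\|y_{k-1}\|,\tag{19}$$
by (13). Since $H\succ0$, the sequence $x_k$ is uniformly bounded too.

(ii) *Approximate descent.* For $k\ge1$, put
$$\Phi_k=f(x_k)+g(z_k)+\langle\lambda_k,Ax_k-z_k\rangle,\qquad G_k=\nabla f_0(x_k)+s_k+A^\top\lambda_k.$$
By (9) and (13), $G_{k+1}=-B^\top y_k+O(\varepsilon_k)$. The subgradient inequalities give
$$\langle\lambda_k-\lambda^*,Ax_k-z_k\rangle\le\Phi_k-\min F\le\langle G_k,x_k-x^*\rangle,$$
and hence, by (i),
$$|\Phi_k-\min F|\le C\|y_{k-1}\|.\tag{20}$$
The subgradient inequalities at $x_{k+1}$ and $z_{k+1}$ give
$$\Phi_k-\Phi_{k+1}\ge-h\langle G_{k+1},v_k\rangle-\langle\delta_k,Ax_k-z_k\rangle\ge h\|y_k\|^2-Ch\|y_{k-1}\|(\varepsilon_{k-1}+\varepsilon_k),$$
where the second inequality uses (13) and (19). Sum over $n<k\le2n$ and apply (17) and (20):
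$$nh\|y_{2n}\|^2\le C_0\|y_n\|+C_0h(1+\sqrt{nh})\|y_n\|^2.$$

(iii) *Decay.* Put $\gamma_n=nh\|y_n\|$. For $n\ge\rho$ we have $(1+\sqrt{nh})/n\le2h$. So for $\rho\ge16C_0$,
$$\gamma_{2n}^2\le4C_0\gamma_n+\tfrac12\gamma_n^2,$$
and therefore $\gamma_{2n}\le\max\{\gamma_n,8C_0\}$. Start at $n=\lceil\rho\rceil$ and use the monotonicity of $\|y_k\|$. This gives
$$\|y_k\|\le\frac{C}{1+kh}.$$
Now apply (17) on an initial block of $\lceil\rho\rceil$ steps and on dyadic blocks thereafter. We obtain
$$\sum_{j\ge k}\varepsilon_j\le C(1+kh)^{-1/2}.\tag{21}$$
By (13), this proves (5). In particular $\lambda_k$ is uniformly bounded, so (19) and (20) give (6). Finally, let $k\to\infty$ in (9) along a convergent subsequence of $x_k$. This shows that $\lambda_\infty^\rho$ is a dual solution. $\square$

### B.3. Proof of Theorem 5

(i) *Compactness.* Put $V^\rho(t)=\sum_{k<\lfloor\rho t\rfloor}\varepsilon_k$. By (13), (21) and Helly's selection theorem, along a subsequence the functions
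$$V^\rho(t),\qquad y_{\lfloor\rho t\rfloor},\qquad\lambda_{\lfloor\rho t\rfloor},\qquad s_{\lfloor\rho t\rfloor+1}$$
converge at every $t$ to functions $V,Y,\lambda,s$ of bounded variation. The increments of the last three are bounded by $C$ times those of $V$.

By (19) and the Arzelà–Ascoli theorem, we may also assume that $x_{\lfloor\rho t\rfloor}\to\tilde X(t)$ and $z_{\lfloor\rho t\rfloor}\to A\tilde X(t)$ locally uniformly, with $\tilde X$ Lipschitz. Since $h\sum_k\|y_{k+1}-Bv_{k+1}\|\le Ch$, we have
$$B(\tilde X(t)-\bar x)=\int_0^tY(r)\,dr.$$
Subdifferentials have closed graphs, so (9) gives, for every $t$,
$$s+\nabla f_0(\tilde X)+A^\top\lambda+B^\top Y=0,\qquad s\in\partial f_1(\tilde X),\qquad\lambda\in\partial g(A\tilde X).\tag{22}$$
Thus $\tilde X$ solves (3), and $\tilde X=X$. The one-sided derivatives of $X$ exist and satisfy $B\dot X(t\pm)=Y(t\pm)$. Taking right limits in (22) gives $\lambda(t+)\in\Lambda(t)$.

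(ii) *Continuity away from corners.* For $r<t<r'$ with $r'-r<1$, estimate (18) gives
$$V(r')-V(r)\le C\big(\|Y(r)\|^2-\|Y(r')\|^2\big)^{1/4}.$$
So $V$ is continuous at every $t>0$ that is not a corner, and the same holds for $Y$, $\lambda$ and $s$. Replace $\lambda$ by its right-continuous version. This proves the first assertion of part (i) of the theorem, and the second follows from the uniform tail bound (5).

(iii) *Local monotonicity.* Fix a time $t>0$ that is not a corner. Take $\mu\in\Lambda(t)$ and put $\nu=\mu-\lambda(t)$. We claim that $r\mapsto\langle\lambda(r),\nu\rangle$ is nondecreasing near $t$.

By continuity of $V$ at $t$ and (P2), there is $\eta>0$ such that, for large $\rho$ in the subsequence,
$$\lambda(t)\in\partial g(z_k),\qquad s(t)\in\partial f_1(x_k)\qquad\text{whenever }|kh-t|\le2\eta.$$
On the other hand, $\mu\in\partial g(AX(t))$ and $s(t)-A^\top\nu\in\partial f_1(X(t))$. Monotonicity of the subdifferentials gives
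$$\beta_k:=\rho\langle AX(t)-z_k,\nu\rangle\ge0,\qquad\beta_k':=\rho\langle Ax_k-AX(t),\nu\rangle\ge0.$$
Pairing (2c) with $\rho\nu$ yields
$$\langle\delta_k,\nu\rangle=\alpha\beta'_{k+1}+\beta_{k+1}-(1-\alpha)\beta_k.\tag{23}$$
In particular,
$$\beta_{k+1}\le|1-\alpha|\,\beta_k+\|\nu\|\,\|\delta_k\|.$$

Let $r\in(t-\eta,t+\eta)$ not be a corner. The $\delta_k$ are uniformly bounded, and $\delta_{\lfloor\rho r\rfloor-j}\to0$ for each fixed $j$ because $V$ is continuous at $r$. At the start of the window, which is at least $\eta\rho-2$ steps earlier, $\beta_k\le C\rho$. Since $|1-\alpha|<1$, iterating the last inequality gives $\beta_{\lfloor\rho r\rfloor}\to0$.

Summing (23) inside the window gives $\langle\lambda_b-\lambda_a,\nu\rangle\ge-\beta_a$ for $a<b$. Take $a=\lfloor\rho r\rfloor$ and pass to the limit. The claim follows for times that are not corners, and then for all nearby times by right continuity.

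(iv) *The sweeping law.* By the Lebesgue–Besicovitch differentiation theorem, for $|d\lambda|$-almost every $t$,
$$\frac{d\lambda}{|d\lambda|}(t)=\lim_{r\downarrow0}\frac{d\lambda([t-r,t+r])}{|d\lambda|([t-r,t+r])}.$$
If such a $t$ is not a corner, (iii) shows that this vector has nonnegative inner product with $\mu-\lambda(t)$ for every $\mu\in\Lambda(t)$. This is (7).

(v) *Uniqueness.* We use Moreau's argument. If $\lambda$ and $\tilde\lambda$ are both swept by $\Lambda$ on an interval, then, as measures on that interval,
$$d\|\lambda-\tilde\lambda\|^2=2\langle\lambda-\tilde\lambda,d\lambda\rangle+2\langle\tilde\lambda-\lambda,d\tilde\lambda\rangle\le0.$$
So they coincide if they have the same right limit at the left endpoint. $\square$

### B.4. Proof of Corollary 6

We first record two facts about the tangent problem at a time $t\ge0$. Write $\hat f_1=f_1'(X(t);\cdot)$ and $\hat F=\hat f+\hat g\circ A$.

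First, apply (P3) to (22) at times $r\to t\pm$, with scaling factor $1/|r-t|$. This gives
$$s(t\pm)\in\partial\hat f_1(\pm\dot X(t\pm)),\quad\lambda(t\pm)\in\partial\hat g(\pm A\dot X(t\pm)),\quad-M\dot X(t\pm)\in\partial\hat F(\pm\dot X(t\pm)),\tag{24}$$
where the lower sign requires $t>0$. Since $M\succ0$, the vector $\dot X(t+)$ is the unique $v$ with $-Mv\in\partial\hat F(v)$.

Second, put
$$\xi_k=\rho(x_k-X(t)),\qquad\zeta_k=\rho(z_k-AX(t)).\tag{25}$$
For $kh$ near $t$, (P3) shows that $(\xi_k,\zeta_k,\lambda_k)$ follows the unit-penalty iteration for the tangent problem, except that the gradient $\nabla f_0(X(t))$ is replaced by $\nabla f_0(x_{k+\iota})$. The rescaling leaves $y_k$ unchanged. The next iterate and $y_k$ depend continuously on $(Q\xi_k,\zeta_k,\lambda_k)$ and on this gradient.

Now take $t=0$ and $v=\dot X(0+)$, and put $\pi=-Mv-A^\top\lambda_0$. Since $\lambda_0\in\Lambda(0)$, we have $\pi\in\partial\hat f(0)$ and $\lambda_0\in\partial\hat g(0)$. Hence
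$$\hat f(v)\ge\langle\pi,v\rangle,\qquad\hat g(Av)\ge\langle\lambda_0,Av\rangle.$$
By (24), the sum of these inequalities is an equality. Thus $\pi\in\partial\hat f(v)=\partial\hat f(v/\alpha)$. Substituting the well-prepared data into (9) shows that the first tangent step has $\xi_1=v/\alpha$ and $y_0=Bv$. For the original problem, therefore, $y_0\to Bv$.

By (18), $V$ is now continuous at $0$ as well, and so on all of $[0,\infty)$. Since $V^\rho$ controls the increments of the multiplier, the subsequential convergence is locally uniform. By (5), it is uniform on $[0,\infty)$. The limit starts at $\lambda_0$ and is unique by step (v) above, so the whole family converges. $\square$

## C. Proof of the Theorem Related to Corners

*Proof of Theorem 9.* Write $v=\dot X(t-)$, $\lambda^-=\lambda(t-)$ and $s^-=s(t-)$. We use the rescaling (25).

(i) *Geometry of the corner.* Define the polyhedral convex cones
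$$K_f=\{\xi:s^-\in\partial\hat f_1(\xi)\},\qquad K_g=\{\zeta:\lambda^-\in\partial\hat g(\zeta)\},\qquad K=\{\xi\in K_f:A\xi\in K_g\}.$$
By (22), $K=\{\xi:\hat F(\xi)=-\langle Mv,\xi\rangle\}$, which is the normal cone of $\partial F(X(t))$ at $-Mv$. By (24), $-v\in K$.

The largest subspace in $K$ is $W=\{l:\hat F(l)+\hat F(-l)=0\}$. By sublinearity, translation by $l\in W$ leaves $\partial\hat f_1$ unchanged, and translation by $Al$ leaves $\partial\hat g$ unchanged. These translations are therefore symmetries of the tangent iteration.

If $v\in W$, then $-Mv\in\partial\hat F(0)=\partial\hat F(v)$, so $v=\dot X(t+)$. This is impossible at a corner. Since the corner is simple, $K$ is the sum of $W$ and a single ray, and hence
$$K=W-\mathbb R_+v.\tag{26}$$

(ii) *Tangent runs converge.* Consider a unit-penalty run $(\hat\xi_j,\hat\zeta_j,\hat\lambda_j)$ on the tangent problem with $\hat\lambda_0\in\partial\hat g(\hat\zeta_0)$. Here $e_j=0$ and all cells contain the origin. So Lemma 13 holds with $\rho=1$; its proof did not use a minimizer. Lemma 12 gives $\sum_j\hat\varepsilon_j<\infty$.

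By (13), $\hat\lambda_j$ and $\hat s_j$ converge, and $\hat v_j\to\hat v$, $\hat y_j\to B\hat v$ for some $\hat v$. Consequently $\hat\xi_j/j\to\hat v$ and $\hat\zeta_j/j\to A\hat v$. The subdifferentials of $\hat f_1$ and $\hat g$ are invariant under positive scaling, so (9) gives $-M\hat v\in\partial\hat F(\hat v)$. Thus
$$\hat y_j\to B\dot X(t+).\tag{27}$$

Call a real number $\phi$ *admissible* if $\phi\ge-1/\alpha$ and $-\phi v\in K_f$. Every $\phi\ge0$ is admissible, and if $\phi$ is admissible then so is $\phi+1$. For admissible $\phi$, substitution into (9) and (2c) shows that one step maps the data (8) with phase $\phi+1$ to the data (8) with phase $\phi$. So $\mathcal J(\phi)$ is defined for all admissible $\phi$ and depends only on $\phi$ modulo $1$.

(iii) *Position of the incoming iterates.* Put
$$\Delta_k=\|y_k-Bv\|+\|\lambda_k-\lambda^-\|+\|s_{k+1}-s^-\|.$$
A diagonal argument gives indices $a<b$, depending on $\rho$, such that
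$$ah\to t,\qquad bh\to t,\qquad\Delta_a\to0,\qquad y_b\to B\dot X(t+).$$
Fix a small $\Delta_*>0$ with $\Delta_*<\|B(\dot X(t+)-v)\|$. If $a\le k\le b$ and $\Delta_k\le\Delta_*$, then (P2) gives $\xi_{k+1}\in K_f$ and $\zeta_k\in K_g$. Since $-v\in K_f$, we also have $\xi_{k+1}-v/\alpha\in K_f$. Moreover,
$$A(\xi_{k+1}-v/\alpha)-\zeta_k=(p_k-Av)/\alpha=O(\Delta_k).$$
By Hoffman's bound, $\xi_{k+1}-v/\alpha$ is within $C\Delta_k$ of $K$. By (26), we can choose $\phi_k\ge-1/\alpha$ and $l_k\in W$ with
$$\xi_{k+1}=-\phi_kv+l_k+O(\Delta_k),\qquad\zeta_k=-(\phi_k+\alpha^{-1})Av+Al_k+O(\Delta_k).\tag{28}$$
The second component of $y_k$ also gives $Q\xi_k=Q(\xi_{k+1}-v)+O(\Delta_k)$.

(iv) *The multiplier does not move before the kink is reached.* Call $k\in[a,b]$ *incoming* if $\Delta_k\le\Delta_*$ and $\phi_k>\phi_*$, where $\phi_*$ is a large constant.

Near $X(t)$ and $AX(t)$, the cells are translates of finitely many closed cones, invariant under $W$ and $AW$ respectively. By (14) and (28), the cones used at an incoming step lie within a fixed distance $C$ of $-\phi_kv$ and $-\phi_kAv$. They therefore lie within $C/\phi_*$ of $-v$ and $-Av$. For $\phi_*$ large enough, they must contain these vectors. Then $Rv=v$ and $PAv=Av$, so
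$$T_{k,\tau}Bv=Bv\qquad\text{at every incoming step.}$$

Let $k'$ be the first index at or after $a$ that is not incoming. For large $\rho$ we have $k'\le b$, by the choice of $\Delta_*$. On $a\le k<k'$, the vectors $y_k-Bv$ satisfy the same recursion as $y_k$. Lemma 12 and (16) give
$$\sum_{k=a}^{k'-1}\varepsilon_k\le C\big(\Delta_a+\sqrt{h(b-a)}\big)\to0.$$
By (13), $\Delta_{k'}\to0$. Since $k'$ is not incoming, it follows that $\phi_{k'}\le\phi_*$. Along a further subsequence, $\phi_{k'}\to\phi$. This $\phi$ is admissible, by (28) and because $\xi_{k'+1}-l_{k'}\in K_f$.

(v) *The tangent run accounts for the whole jump.* Translate the rescaled iterates by $-l_{k'}$ and $-Al_{k'}$. By (28), the state $(Q\xi,\zeta,\lambda)$ at index $k'$ converges to the state given by (8). By the continuity noted after (25), for each fixed $j$,
$$\lambda_{k'+j}\to\hat\lambda_j,\qquad y_{k'+j}\to\hat y_j,$$
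where the hats refer to the run (8) with phase $\phi$.

Let $r\in(t,t+\frac12)$ not be a corner. Apply (13) and (18) between the indices $k'+j$ and $\lfloor\rho r\rfloor$, and let $\rho\to\infty$:
$$\|\lambda(r)-\hat\lambda_j\|\le C\big(\|\hat y_j\|^2-\|B\dot X(r)\|^2\big)^{1/4}.$$
Let $r\downarrow t$ and then $j\to\infty$. By (27), the right side tends to zero. Hence $\lambda(t)=\mathcal J(\phi)$, and by (ii) we may take $\phi\in[0,1)$. $\square$
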